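# Worst-case decoder regularity for latent ODEs on spheres: a sharp threshold in dimension three and a Hölder barrier in every dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reduced-order models with latent dynamics assume that a bounded trajectory is a regular function of a trajectory of a low-dimensional ordinary differential equation. Padula, Girfoglio and Rozza argue that a smooth such function exists on the sphere $\mathbb S^k$ for every $k\ge3$. We study how much regularity is possible when one latent trajectory must serve for all positive times and all accuracies. Every bounded trajectory of a $C^{1,\alpha}$ vector field, in any dimension, is a continuous function of a Lorenz trajectory run at a suitable constant speed. For a non-increasing $\rho\to0$, this Lorenz trajectory can be chosen so that $\Lambda$-Lipschitz decoders reach error $\rho(\Lambda)$ for all large $\Lambda$, provided that
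$$\int_e^\infty\frac{\log(1/\rho(\Lambda))}{\Lambda\log^2\Lambda}\,d\Lambda<\infty .$$
For $C^2$ latent fields on $\mathbb S^3$ the condition is also necessary, already for one trajectory of a quadratic system in $\mathbb R^7$. For every $k\geq 3$, we give a bounded trajectory of a polynomial system in $\mathbb R^{3k+3}$ for which no $C^2$ latent field on $\mathbb S^k$ allows an algebraic rate or a Hölder decoder.

## 1 Introduction

This paper asks how well a bounded trajectory $X(t)\in\mathbb R^m$ can be represented as
$$X(t)=D(Z(t)),\qquad \dot Z=g(Z),\qquad Z(t)\in\mathbb S^k,\qquad t\ge0, \tag{1}$$
when the latent dimension $k$ is fixed and $m$ is large. A decoder $D$ can be fitted from data only if it is reasonably regular, so we study its regularity.

The question comes from the QGPRODE model of Padula, Girfoglio and Rozza [1], which combines a Gaussian process vector field on a sphere with a quadratic decoder of the kind used in [2]. Appendix B of [1] motivates the model through Whitney's theorem. A single trajectory is a curve, so it should embed in $\mathbb S^k$ for every $k\ge3$. Extension along a tubular neighbourhood should then give (1), with $g$ of class $C^2$ and $D$ smooth enough to be replaced by its Taylor polynomial. For recurrent trajectories the extension step fails, because a Lipschitz map cannot raise the dimension of the orbit closure. However, counting dimensions only bounds the Hölder exponent of $D$ by a positive number. It leaves open an algebraic rate of convergence as the decoder is enriched.

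The closest positive results come from the theory of symbolic extensions [3, 4]. These extensions exist for $C^\infty$ maps [3] and may fail to exist for $C^1$ maps [5]. Luo and Yang [6] recently proved that they exist for all $C^{1,\alpha}$ maps. By suspension, their theorem gives (1) with a continuous $D$ on a horseshoe with constant return time, and we claim no novelty for that statement. Burguet [7] developed the theory for flows. Quas and Soo [8] proved a measurable universality theorem for suspension flows with a prescribed roof. These statements give no modulus of continuity for the decoder. To our knowledge, the best modulus had not been determined even for polynomial systems.

We prove three results.

- **Construction (Theorem 1).** Any fixed flow with a horseshoe, after a constant change of speed, represents every bounded trajectory of a $C^{1,\alpha}$ field. Any rate satisfying the integral condition can be achieved.
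- **Sharpness on $\mathbb S^3$ (Theorem 2).** For one quadratic system, no $C^2$ latent field on $\mathbb S^3$ achieves any other rate, even in time-averaged mean square.
- **A barrier on every sphere (Theorem 3).** For each $k$, some polynomial system excludes all algebraic rates for $C^2$ latent fields on $\mathbb S^k$.

After a cut-off, both examples satisfy the smoothness, boundedness and time-average hypotheses of [1, Appendix B].

Several ingredients are borrowed. Nested block codes with markers are standard for symbolic extensions [3, 4], and Proposition 1 uses Sinai's lemma [9]. Bounding the number of small singular values by a determinant is the idea of Craig and Simon [10]. Proposition 4 adapts Mañé's partition [11]. The telescoping in Theorem 2 is modelled on the lower bound for priority encoding [12]. Theorem 3 rests on the Ledrappier–Young formula [13], and its separated speeds were suggested by Aanderaa's tape hierarchy [14].

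Section 2 describes the construction, Section 3 gives the two examples, and Section 4 states what remains open. The proofs are in the appendices. Table 1 collects the notation.

| Symbol | Description |
|---|---|
| $X,\ f,\ \varphi_t$ | Trajectory in $\mathbb R^m$, its vector field and its flow |
| $B$ | Closure of $\{X(t):t\ge0\}$ |
| $Z,\ g,\ \psi_t$ | Latent trajectory on $\mathbb S^k$, latent field and its flow |
| $D,\ \Lambda$ | Decoder and a bound on its Lipschitz constant |
| $\mathcal E_\infty,\ \mathcal E_2$ | Best uniform and root mean square decoding errors |
| $\rho,\ J(\rho)$ | Rate and its logarithmic integral |
| $f_L,\ \nu$ | Lorenz field and its physical measure |

*Table 1: Notation.*

## 2 Methodology

Distances are Euclidean, and the constant $C$ may change from line to line.

**Assumption 1.** $X$ solves $\dot X=f(X)$ for $t\ge0$, the set $B$ is compact, and $f$ is $C^{1,\alpha}$ near $B$ for some $\alpha\in(0,1]$.

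By Sobolev embedding, this covers the class $H^{(m+5)/2}$ of [1]. We cut $f$ off away from $B$, so that it has compact support in $\mathbb R^m$.

A *latent model* on $\mathbb S^k$ is a solution $Z$ of $\dot Z=g(Z)$, where $g$ is a $C^2$ vector field on $\mathbb S^k$. We impose no condition on the encoder. The decoding errors of $Z$ are
$$\mathcal E_\infty(\Lambda)=\inf_D\ \sup_{t\ge0}|X(t)-D(Z(t))|,$$
$$\mathcal E_2(\Lambda)=\inf_D\ \limsup_{T\to\infty}\Big(\frac1T\int_0^T|X(t)-D(Z(t))|^2dt\Big)^{1/2},$$
where $D$ ranges over the $\Lambda$-Lipschitz maps $\mathbb S^k\to\mathbb R^m$. The second error is the long-time form of the least-squares criterion in [1], and $\mathcal E_2\le\mathcal E_\infty$.

A modulus of continuity bounds these errors. Suppose that $|Z(t)-Z(t')|\le\delta$ implies $|X(t)-X(t')|\le\epsilon$. Then McShane's formula $D_i(z)=\inf_t\big(X_i(t)+\delta^{-1}\operatorname{diam}(B)|z-Z(t)|\big)$ gives
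$$\mathcal E_\infty(\Lambda)\le\sqrt m\,\epsilon\qquad\text{for }\Lambda\ge\sqrt m\,\operatorname{diam}(B)/\delta. \tag{2}$$
In particular, a Hölder decoder in (1) gives $\mathcal E_\infty(\Lambda)=O(\Lambda^{-\gamma})$ for some $\gamma>0$.

A *rate* is a non-increasing function $\rho:[1,\infty)\to(0,1]$ tending to zero. Put
$$J(\rho)=\int_e^\infty\frac{\log(1/\rho(\Lambda))}{\Lambda\log^2\Lambda}\,d\Lambda .$$
By monotonicity, for any $A>0$,
$$J(\rho)<\infty\iff\sum_{j\ge1}2^{-j}\log\frac1{\rho(e^{A2^j})}<\infty. \tag{3}$$
In that case $\rho(\Lambda)=\Lambda^{-o(1)}$.

### 2.1 Horseshoe model

Let $\sigma$ be the left shift on $\{0,1\}^{\mathbb Z}$.

**Definition 1.** The field $g$ *has a horseshoe* if there are a compact subset $K$ of a $C^1$ hypersurface transverse to $g$, and a homeomorphism $\iota:\{0,1\}^{\mathbb Z}\to K$, such that:

- the first return time $r:K\to(0,\infty)$ is well defined and Lipschitz;
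- the first return map is bi-Lipschitz and equals $\iota\sigma\iota^{-1}$;
- for some $\theta<1$, we have $|\iota a-\iota a'|\le C\theta^n$ whenever $a$ and $a'$ agree on $[-n,n]$.

By the Birkhoff–Smale theorem, this holds when $g$ has a hyperbolic periodic orbit with a transverse homoclinic orbit. One keeps two branches of the first return map near a homoclinic point [15].

**Theorem 1.** *Let $g$ be a $C^2$ field on $\mathbb S^k$ with a horseshoe, and let $X$ satisfy Assumption 1. There is $c_0$ such that, for every $c\ge c_0$ and every rate $\rho$ with $J(\rho)<\infty$, some solution of $\dot Z=c\,g(Z)$ has the following properties.*

1. *There is a continuous $D:\mathbb S^k\to\mathbb R^m$ with $X(t)=D(Z(t))$ for all $t\ge0$. It satisfies $|D(z)-D(z')|\le\rho(1/|z-z'|)$ for all sufficiently close distinct points of $\{Z(t):t\geq 0\}$.*
2. *$\mathcal E_\infty(\Lambda)\le\rho(\Lambda)$ for all large $\Lambda$.*

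We use the itinerary $a$ of $Z$ as a tape. Knowing $Z(t)$ to precision $e^{-An}$ reveals about $n$ symbols around the current position. We therefore record $X$ on the tape so that longer windows give more digits.

Fix a large $j_0$. A *block of level* $j\ge j_0$ is an integer interval $[b2^j,(b+1)2^j)$ with $b\ge0$. Each block has a binary *description*, defined in Appendix A.3, which refines the information given by the descriptions of its two halves. The return times depend on the symbols being written, so each description is stored one block late.

> **Algorithm 1: Writing the itinerary**
>
> 1. Set $a_i=0$ for $i<0$.
> 2. Start each block of level $j_0$ with $1100$, and put $0$ at its other odd positions. Call its remaining positions *free*.
> 3. On reaching the start of a block $[b2^j,(b+1)2^j)$, form its *message*. This is the parity of $b$, followed, if $b\ge1$, by the description of the preceding block of level $j$. Make it self-delimiting by inserting $1$ before each bit and appending $0$.
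> 4. At each free position, take the smallest block containing it whose message is unfinished. Write the next bit of that message.

The main point of the proof is that every message is finished within its own block.

### 2.2 Polynomial decoders

The natural way to enrich a quadratic decoder is to raise its degree. Let $\mathcal P(p)$ be either decoding error, with the infimum taken over polynomial maps of degree at most $p$ that are bounded by $p$ on the sphere. Bernstein's inequality on great circles and Jackson's theorem on the sphere [16] give, for large $p$,
$$\mathcal E(Cp^2)\le\mathcal P(p)\le\mathcal E(\sqrt p)+Cp^{-1/2}.$$
Replacing $\Lambda$ by a power of $\Lambda$ affects neither the finiteness of $J$ nor algebraic decay. Hence the statements about rates in Theorems 1–3 also hold for these decoders, with the degree in place of $\Lambda$.

## 3 Applications

Consider the Lorenz field
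$$f_L(y)=\big(10(y_2-y_1),\ 28y_1-y_2-y_1y_3,\ y_1y_2-\tfrac83y_3\big).$$
It has a compact attractor, which contains transverse homoclinic orbits and carries an ergodic physical measure $\nu$ of positive entropy [17, 18]. Correlations of smooth observables under $\nu$ decay exponentially [19]. In particular, $\nu$ is mixing.

A cut-off and stereographic projection turn $f_L$ into a smooth field on $\mathbb S^3$ with a horseshoe. Adding contracting coordinates does the same on every $\mathbb S^k$ with $k\ge3$. By Theorem 1, every trajectory satisfying Assumption 1 is therefore a continuous function of a Lorenz trajectory run at constant speed.

### 3.1 Lorenz system with two oscillators

Let $X=(Y,W_1,W_2)\in\mathbb R^3\times\mathbb C^2=\mathbb R^7$ solve
$$\dot Y=f_L(Y),\qquad \dot W_1=2\pi iW_1,\qquad \dot W_2=2\pi i\sqrt2\,W_2,\qquad W_1(0)=W_2(0)=1. \tag{4}$$
For $\nu$-almost every $Y(0)$, the trajectory is bounded and its empirical measures converge to $\nu\times\text{Haar}$ (Appendix C). Fix such a trajectory.

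**Theorem 2.** *Suppose that a latent model on $\mathbb S^k$, with $k\le3$, satisfies $\mathcal E_2(\Lambda)\le\rho(\Lambda)$ for this trajectory, for a rate $\rho$ and all large $\Lambda$. Then $k=3$ and $J(\rho)<\infty$.*

Together with Theorem 1, this shows that **a rate is attainable on $\mathbb S^3$ for every trajectory satisfying Assumption 1 if and only if $J(\rho)<\infty$.** This holds for both errors. For example,
$$\rho(\Lambda)=\Lambda^{-1/(\log\log\Lambda)^\tau}\qquad(\Lambda\text{ large})$$
is attainable for $\tau>1$ and is not attainable for $\tau=1$.

### 3.2 Lorenz systems with separated speeds

Fix $k\ge3$. Let $X=(Y_1,\dots,Y_k,U)\in\mathbb R^{3k+3}$ solve the polynomial system
$$\dot Y_i=U_1^{2i}f_L(Y_i)\quad(1\le i\le k),\qquad \dot U=(-U_3U_2,\ U_3U_1,\ -2U_3^3), \tag{5}$$
with
$$U(t)=\Big(\cos\sqrt{1+t},\ \sin\sqrt{1+t},\ \tfrac1{2\sqrt{1+t}}\Big).$$
For $\nu^{\otimes k}$-almost every $(Y_i(0))_i$, the trajectory is bounded and its empirical measures converge to $\nu^{\otimes k}\times\text{Haar}\times\delta_0$ (Appendix C). Fix such a trajectory.

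**Theorem 3.** *For this trajectory, no latent model on $\mathbb S^k$ satisfies $\mathcal E_2(\Lambda)=O(\Lambda^{-\gamma})$ with $\gamma>0$. In particular, (1) is impossible with $g$ of class $C^2$ and $D$ Hölder continuous of any positive exponent.*

An algebraic rate would force the latent flow to have a Lyapunov exponent comparable to each of the $k$ speeds, and there is no room for so many.

## 4 Conclusion

Three latent dimensions do suffice for every bounded trajectory of a $C^{1,\alpha}$ field, and the Lorenz field can always serve as the latent field. The regularity needed for the Taylor expansion in [1] cannot be guaranteed. For $C^2$ latent fields on $\mathbb S^3$, the rates that can be guaranteed are exactly those with $J(\rho)<\infty$. Guaranteeing a Hölder decoder requires a latent dimension that grows linearly with $m$.

We have not determined the exact threshold for $k\ge4$. There, Theorems 1 and 3 leave open the subalgebraic rates with $J(\rho)=\infty$. Our lower bounds concern one latent trajectory on an infinite time interval, so they do not bear on the finite-horizon experiments of [1]. Finally, Theorem 1 is not a forecasting method, since $Z(0)$ encodes the future of $X$.

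## A Theoretical analysis of the horseshoe model

We first relate latent distances to windows of the tape. We then bound the cost of refining an approximate orbit, and finally assemble the code.

### A.1 Reading the tape

**Proposition 1.** *Let $g$ have a horseshoe. There are constants $A,C_0,n_0$ with the following property. To each $a\in\{0,1\}^{\mathbb Z}$ one can assign a solution $Z_a$ of $\dot Z=g(Z)$ and times $(t_i)_{i\in\mathbb Z}$, with $t_0=0$, such that for $n\ge n_0$:*

1. *for $i\ge0$, the time $t_i$ depends only on $(a_l)_{l<i}$;*
2. *$n/C_0\le t_{i+n}-t_i\le C_0n$;*
3. *if $t\in[t_i,t_{i+n}]$ and $|Z_a(t)-Z_a(t')|\le e^{-An}$, then for some $i'$,*
$$a_{i+l}=a_{i'+l}\quad(|l|\le2n),\qquad |(t-t_i)-(t'-t_{i'})|\le e^{-n}.$$

*Proof.* Write $r(a)$ for $r(\iota a)$. Let $\tau_i$ be the successive times at which the orbit of $\iota a$ meets $K$, with $\tau_0=0$. Let $a^{<i}$ be $a$ with all entries of index at least $i$ replaced by $0$. Put
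$$v(a)=\sum_{l\ge1}\big(r(\sigma^{-l}a^{<0})-r(\sigma^{-l}a)\big).$$
The $l$-th term is $O(\theta^l)$, so $v$ is bounded. Splitting the sum at $l=n/2$ shows that $|v(a)-v(a')|\le C\theta^{n/2}$ when $a,a'$ agree on $[-n,n]$. Define
$$Z_a(t)=\psi_{t+v(a)}(\iota a),\qquad t_i=\tau_i+v(\sigma^ia)-v(a).$$

1. We have $t_{i+1}-t_i=\tilde r(\sigma^ia)$, where
$$\tilde r(a)=r(a)+v(\sigma a)-v(a)=r(a^{<1})+\sum_{l\ge1}\big(r(\sigma^{-l}a^{<1})-r(\sigma^{-l}a^{<0})\big).$$
This depends only on $(a_l)_{l\le0}$.

2. The functions $r$, $1/r$ and $v$ are bounded.

3. Put $s=t-t_i+v(\sigma^ia)=O(n)$. Then $\psi_{-s}Z_a(t)=\iota\sigma^ia$, and $\psi_{-s}Z_a(t')$ is within $e^{-(A-C)n}$ of this point. By compactness, a point on an orbit of the horseshoe that is close to $K$ is also close in time to a crossing of $K$. So $t'-s+v(a)=\tau_{i'}+w$ for some $i'$ and some small $w$. Transversality gives
$$|w|+|\iota\sigma^ia-\iota\sigma^{i'}a|\le Ce^{-(A-C)n}.$$
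The return map is bi-Lipschitz, and the sets $\iota\{a_0=0\}$ and $\iota\{a_0=1\}$ are a positive distance apart. Hence $\sigma^ia$ and $\sigma^{i'}a$ agree on $[-A'n,A'n]$, where $A'\to\infty$ as $A\to\infty$. Finally,
$$(t'-t_{i'})-(t-t_i)=w+v(\sigma^ia)-v(\sigma^{i'}a),$$
which has modulus at most $e^{-n}$ when $A$ is large. ∎

### A.2 The cost of refining an orbit

Let $\Phi=\varphi_1$ and $M=1+\sup\|D\Phi\|$, and let $L_\alpha>0$ be an $\alpha$-Hölder constant of $D\Phi$. For $y\in(\mathbb R^m)^p$, put
$$\mathcal R(y)=(y_{l+1}-\Phi(y_l))_{1\le l<p},\qquad \mathcal L_y=D\mathcal R(y).$$
The zeros of $\mathcal R$ are the *orbit segments*. We have $\|\mathcal L_y\|\le M$ and $\|\mathcal L_y-\mathcal L_{y'}\|\le L_\alpha|y-y'|^\alpha$.

Let $\mathcal N(y,\delta)$ be the number of eigenvalues of $\mathcal L_y^\top\mathcal L_y$ in $[0,\delta^2]$. Equivalently, it is the largest dimension of a subspace on which $|\mathcal L_yv|\le\delta|v|$. It is at least $m$.

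**Proposition 2.**

1. *Let $|x-y|\le\epsilon$. An $\epsilon'$-separated set of orbit segments within distance $\epsilon$ of $y$ has at most $(1+4\epsilon/\epsilon')^{\mathcal N(x,\,3L_\alpha\epsilon^\alpha)}$ elements.*
2. *If $y$ is the concatenation of $y^1,\dots,y^q$, then $\sum_b\mathcal N(y^b,\delta)\le\mathcal N(y,\delta)+m(q-1)$.*
3. *If $d_j>0$ and $d_{j+1}\ge\sqrt2\,d_j$ for all $j$, then $\sum_jd_j\big(\mathcal N(y,e^{-d_j})-m\big)\le4mp\log M$.*

*Proof.*

1. Let $v$ be the difference of two such orbit segments. Integrating $D\mathcal R$ along the line between them gives $|\mathcal L_yv|\le L_\alpha\epsilon^\alpha|v|$. Let $V$ be the spectral subspace counted by $\mathcal N(y,2L_\alpha\epsilon^\alpha)$. The component of $v$ orthogonal to $V$ has norm at most $|v|/2$. So the set projects injectively to an $(\epsilon'/2)$-separated subset of a ball of radius $\epsilon$ in $V$. Compare volumes, and note that $\dim V\le\mathcal N(x,3L_\alpha\epsilon^\alpha)$.

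2. Take the direct sum of extremal subspaces for the $y^b$. Impose the $m(q-1)$ linear conditions that $\mathcal L_yv$ vanishes at the junctions. On the resulting subspace, $|\mathcal L_yv|\le\delta|v|$.

3. Deleting the first $m$ columns of $\mathcal L_y$ leaves a triangular matrix with unit diagonal. By the Cauchy–Binet formula, the $m(p-1)$ nonzero singular values $\varsigma_i$ have product at least $1$. Each is at most $M$, so
$$\sum_i\log^+(1/\varsigma_i)\le mp\log M.$$
For each $i$, the terms $d_j\le\log(1/\varsigma_i)$ sum to at most $4\log^+(1/\varsigma_i)$. Sum over $i$. ∎

### A.3 Proof of Theorem 1

**Precisions.** For $j\geq 1$, put
$$\ell_j^0=j+\log\frac1{\rho(e^{4A2^j})},\qquad \ell_j=2^j\sum_{i\ge1}2^{-|i-j|/2}\,2^{-i}\ell_i^0 .$$
By this definition and (3),
$$\ell_j\ge\ell_j^0,\qquad \sqrt2\,\ell_j\le\ell_{j+1}\le3\ell_j,\qquad \sum_j2^{-j}\ell_j<\infty .$$
Let $\epsilon_j=e^{-\ell_j}$ and $\delta_j=e^{-\alpha\ell_j/4}$. Given $c\ge1$, take $j_0$ so large that, for $j\ge j_0$,
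$$2^j\ge\max(8,n_0,cC_0,\ell_j),\qquad 9\epsilon_{j-1}\le1,\qquad 3L_\alpha(2\epsilon_{j-1})^\alpha\le\delta_j.$$
The constants below do not depend on $c$, $\rho$ or $j_0$.

**Descriptions.** Put $s_i=t_i/c$. To a block $I=[i,i+2^j)$ attach the orbit segment
$$x_I=\big(X(l):\ l\in\mathbb Z,\ \lfloor s_i\rfloor\le l<\lfloor s_{i+2^j}\rfloor\big).$$
Its length satisfies $1\le p_I\le2C_02^j/c$. For $j>j_0$, it is the concatenation of the segments of the two halves of $I$.

We define the description of $I$ together with a *record* $y_I$ satisfying $|y_I-x_I|\le\epsilon_j$. The description begins with the fractional part of $s_i$, rounded down to a multiple of $\epsilon_j$. This takes a number of bits that depends only on $j$ and is at most $C\ell_j$. The description continues as follows.

- *Level $j_0$.* Write $p_I$ in unary. Then write the index of a point nearest to the first entry of $x_I$, in a fixed $\epsilon_{j_0}M^{-p_I}$-net of $B$ of minimal size. Let $y_I$ be the orbit segment of that point. The map from a point to its segment is $M^{p_I}$-Lipschitz, so $y_I$ has the required accuracy. The description has at most $C(p_I+\ell_{j_0})$ bits.
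- *Level $j>j_0$.* The concatenation $y$ of the records of the two halves is within $2\epsilon_{j-1}$ of $x_I$. For each pair $(j,y)$, fix in advance a numbered maximal $\epsilon_j$-separated set of orbit segments within $2\epsilon_{j-1}$ of $y$. Let $y_I$ be a member nearest to $x_I$, and write its index. Since $1+8\epsilon_{j-1}/\epsilon_j\le e^{\ell_j}$, Proposition 2(1) bounds the description by $C\ell_j\mathcal N(x_I,\delta_j)$ bits.

The descriptions of $I$ and of its sub-blocks determine $y_I$. By Proposition 1(1), they depend only on $X$ and on symbols written before the next block starts. Algorithm 1 therefore defines $a$ by induction on the position. Put $Z(t)=Z_a(ct)$.

**Every message is finished.** Let $I$ have level $q$, and count $I$ among its own sub-blocks. By Proposition 2(2) and then 2(3), the descriptions of these sub-blocks have total length at most
$$Cp_I+C\sum_{j=j_0}^q\ell_j\Big(\mathcal N(x_I,\delta_j)-m+m2^{q-j}\Big)\le C2^q\Big(\frac1c+\sum_{j\ge j_0}2^{-j}\ell_j\Big).$$
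The messages of the sub-blocks of $I$ describe distinct sub-blocks of $I$ or of its predecessor. Their total length therefore obeys the same bound with a larger constant $C_1$.

Choose $c_0=\max(1,8C_1)$. For $c\ge c_0$, enlarge $j_0$ so that $C_1\sum_{j\ge j_0}2^{-j}\ell_j\le1/8$. The messages of the sub-blocks of $I$ then have at most $2^q/4$ bits, while $I$ has at least $2^q/4$ free positions. Until the message of $I$ is finished, every free position in $I$ receives one of those bits. So it is finished within $I$.

It follows that the string carried by a block determines the messages of all its sub-blocks. One reads them by increasing level. Each message is self-delimiting and occupies the first free positions of its block that lower levels do not use.

**Decoding.** Let $t,t'\ge0$ satisfy $|Z(t)-Z(t')|\le e^{-A2^j}$, with $j\ge j_0$. Choose a block $I=[i,i+2^j)$ with $t\in[s_i,s_{i+2^j})$. Apply Proposition 1(3) to $ct,ct'$ with $n=2^j$, and let $i'$ be the resulting index.

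The word $11$ occurs only at the starts of blocks of level $j_0$. Hence $i'$ is a non-negative multiple of $2^{j_0}$. Suppose that $2^q$ divides $i'$, where $j_0\le q<j$. The blocks of level $q$ starting at $i$ and $i'$ carry the same string, so they have the same parity bit. Thus $2^{q+1}$ divides $i'$. By induction, $I'=[i',i'+2^j)$ is a block.

The blocks $I$ and $I'$ carry equal strings, and so do their successors. Hence corresponding sub-blocks of $I$ and $I'$ have equal descriptions. In particular $y_I=y_{I'}$, and the fractional parts of $s_i$ and $s_{i'}$ differ by at most $\epsilon_j$.

Choose a time $l$ occurring in $x_I$ with $0\le t-l\le2$, and let $l'=l-\lfloor s_i\rfloor+\lfloor s_{i'}\rfloor$. Then
$$|X(l)-X(l')|\le2\epsilon_j,\qquad |(t-l)-(t'-l')|\le e^{-2^j}+\epsilon_j\le2\epsilon_j .$$
Since $f$ is bounded and Lipschitz, we have proved that
$$|Z(t)-Z(t')|\le e^{-A2^j}\ \Longrightarrow\ |X(t)-X(t')|\le C\epsilon_j\le Ce^{-j}\rho(e^{4A2^j}). \tag{6}$$

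By (6), the map $Z(t)\mapsto X(t)$ is well defined and uniformly continuous. It extends to the closure of the latent trajectory, and then to $\mathbb S^k$ by Tietze's theorem. For the modulus in part 1, choose $j$ with $e^{-A2^{j+1}}<|z-z'|\le e^{-A2^j}$. For part 2, choose $j$ with $e^{2A2^j}\le\Lambda<e^{4A2^j}$ and apply (2). ∎

## B Theoretical analysis of the lower bounds

Write $F=\psi_1$. We use Ruelle's inequality: the entropy of an invariant measure is at most the average sum of its positive Lyapunov exponents.

### B.1 From trajectories to invariant measures

**Proposition 3.** *Suppose that the empirical measures of $X$ converge to $\nu_X$, and that $\mathcal E_2(\Lambda)\le\rho(\Lambda)$ for a rate $\rho$ and all large $\Lambda$. Then there are $e^n$-Lipschitz maps $D_n$ and a $(\varphi_t\times\psi_t)$-invariant probability $\lambda$, with first marginal $\nu_X$, such that for $\lambda$-almost every $(x,z)$ and all sufficiently large $n$,*
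$$|x-D_n(z)|+\int_{-1}^2|\varphi_sx-D_n(\psi_sz)|\,ds\le n^2\rho(e^n). \tag{7}$$
*Moreover, $x$ is $\lambda$-almost everywhere equal to a Borel function $x(z)$.*

*Proof.* Let $\lambda$ be a weak limit point of the empirical measures of $(X,Z)$. For large $n$, choose $D_n$ with root mean square error at most $2\rho(e^n)$. By invariance, the left side of (7) has mean at most $8\rho(e^n)$. Markov's inequality and the Borel–Cantelli lemma give (7). Since $D_n(z)\to x$ in $L^1(\lambda)$, a subsequence converges almost everywhere. ∎

Both almost-everywhere conclusions pass to almost every ergodic component of $\lambda$.

### B.2 Proof of Theorem 2

For a partition $\xi$, write $\xi_N=\bigvee_{-N\le i<N}F^{-i}\xi$.

**Proposition 4.** *Let $\mu$ be an ergodic measure of positive entropy for a $C^2$ field on $\mathbb S^k$, with $k\le3$. Then $k=3$. Moreover, there are a countable partition $\xi$ of finite entropy, a set $G$ of positive measure and $\kappa>0$ such that the following holds for all large $N$. If $z,z'\in G$ lie in one atom of $\xi_N$, then $|\psi_uz-z'|\le e^{-\kappa N}$ for some $|u|\le1$.*

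*Proof.* The Lyapunov exponents are invariant under the flow, hence constant almost everywhere. Ruelle's inequality for $F$ and $F^{-1}$ gives a positive and a negative exponent. Almost every point is neither fixed nor periodic, and $g$ has exponent zero. So $k=3$, and the Oseledets splitting $E^s\oplus\mathbb Rg\oplus E^u$ consists of three lines.

Take a $C^2$ flow box $V$ of positive measure and time length at most $1$, with transverse coordinate $\pi:V\to\mathbb R^2$. For $\Delta\in\mathbb R^2$ and typical $z\in V$, write
$$\Delta=D\pi_z(v^s+v^u),\qquad v^s\in E_z^s,\quad v^u\in E_z^u,\qquad \|\Delta\|_z=\max(|v^s|,|v^u|).$$
Choose an integer $R_0$ and a set $\Gamma$ of positive measure, with closure in $V$, on which:

- the norms $\|\cdot\|_z$ are uniformly equivalent to the Euclidean norm;
- for all $R\ge R_0$, we have $\|DF^R|E^u\|\ge4$, $\|DF^R|E^s\|\le1$, $\|DF^{-R}|E^s\|\ge4$ and $\|DF^{-R}|E^u\|\le1$;
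- no point returns to $\Gamma$ in fewer than $R_0$ steps.

The last condition is obtained by intersecting with a small ball around a typical point.

Let $z,F^Rz\in\Gamma$ with $R\ne0$. Near $z$, the map $\pi F^R$ depends only on the transverse coordinate, and its first two derivatives are bounded by $e^{C|R|}$. Taylor's formula therefore gives a constant $C_2$ with the following property. If $|z-z'|\le e^{-C_2|R|}$, then $z',F^Rz'\in V$, and the displacements $\Delta=\pi z'-\pi z$ and $\Delta_1=\pi F^Rz'-\pi F^Rz$ satisfy
$$\|\Delta_1-D\pi\,DF^R(v^s+v^u)\|_{F^Rz}\le\|\Delta\|_z .$$
Suppose that $R>0$ and $|v^u|\ge|v^s|$. Then the unstable part of $\Delta_1$ has size at least $3\|\Delta\|_z$, and its stable part has size at most $2\|\Delta\|_z$. So the unstable part still dominates, and the norm has at least tripled. The symmetric statement holds when $R<0$ and $|v^s|\ge|v^u|$.

Let $R(z)$ be the larger of the forward and backward return times to $\Gamma$. It is integrable on $\Gamma$ by Kac's lemma. Cut each set $\{z\in\Gamma:R(z)=R\}$ into at most $Ce^{3C_2R}$ pieces of diameter at most $e^{-C_2R}$. These pieces and the complement of $\Gamma$ form $\xi$. A positive integer variable of finite mean has finite entropy, and the subdivision adds at most $C\int_\Gamma R\,d\mu$. Hence $H(\xi)<\infty$.

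By Birkhoff's theorem, there are $c_1>0$ and a set $G\subset\Gamma$ of positive measure with the following property. For all $N$ beyond a fixed bound, each point of $G$ visits $\Gamma$ at least $c_1N$ times in each of the time intervals $(0,N)$ and $(-N,0)$.

Let $z,z'\in G$ share an atom of $\xi_N$. The tripling estimate applies at every return in one of the two time directions. Since $\pi(V)$ is bounded, $|\pi z-\pi z'|\le C3^{-c_1N}$. Take $u$ to be the difference of the time coordinates of $z'$ and $z$. ∎

*Proof of Theorem 2.* We may replace $\rho$ by $\max(\rho,1/\Lambda)$. Indeed, if the new rate has finite $J$, it is $\Lambda^{-o(1)}$ and so eventually equals $\rho$.

Apply Proposition 3 and pass to a typical ergodic component for the flow. Its first marginal is still the ergodic measure $\nu\times\text{Haar}$. Its second marginal $\mu$ has $\nu$ as a factor, so it has positive entropy. Proposition 4 gives $k=3$ and provides $\xi,G,\kappa$. Shrink $G$, keeping $\beta=\mu(G)>0$, so that (7) holds on $G$ for all $n$ beyond a fixed bound.

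Fix an integer $q\ge2/\kappa$. Let $n$ be large, let $z,z'\in G$ share an atom of $\xi_{qn}$, and take $u$ from Proposition 4. For $0\le s\le1$,
$$|\varphi_{u+s}x(z)-\varphi_sx(z')|\le|\varphi_{u+s}x(z)-D_n(\psi_{u+s}z)|+Ce^ne^{-2n}+|D_n(\psi_sz')-\varphi_sx(z')|.$$
The distance between the oscillator components on the left does not depend on $s$. Integrating in $s$ and using (7) shows that this distance is at most $Cn^2\rho(e^n)$.

Write the oscillator components of $x(z)$ as $(e^{2\pi i\theta_1},e^{2\pi i\theta_2})$ with $\theta_1\in[0,1)$, and put
$$\vartheta(z)=\theta_2-\sqrt2\,\theta_1 \pmod 1.$$
This variable is uniformly distributed, and $\vartheta\circ F=\vartheta+\sqrt2$. Flowing changes $\vartheta$ only when $\theta_1$ crosses an integer. Hence $\vartheta(z')$ lies within $Cn^2\rho(e^n)$ of one of the five points $\vartheta(z)+l\sqrt2$, $|l|\le2$.

Now take $n=2^j$ with $j$ large, and measure entropy in bits. Put
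$$\zeta_j=\xi_{q2^j},\qquad h_j=\big\lfloor\log_2\big(1/\rho(e^{2^j})\big)\big\rfloor.$$
Let $\eta_j$ be the partition determined by the first $h_j$ binary digits of $\vartheta$. We have shown that the intersection of $G$ with an atom of $\zeta_j$ meets at most $C4^j$ atoms of $\eta_j$. Conditioning on membership of $G$ gives
$$H(\eta_{j+1}\mid\eta_j\vee\zeta_{j+1})\le Cj+(1-\beta)(h_{j+1}-h_j).$$
Since $H(\eta_{j+1}\mid\eta_j)=h_{j+1}-h_j$, the symmetry of conditional mutual information yields
$$H(\zeta_{j+1}\mid\eta_j)-H(\zeta_{j+1}\mid\eta_{j+1})\ge\beta(h_{j+1}-h_j)-Cj. \tag{8}$$

On the other hand, $\zeta_{j+1}=F^N\zeta_j\vee F^{-N}\zeta_j$ with $N=q2^j$. A dyadic arc meets at most two rotated dyadic arcs of the same length, so $H(F^{\pm N}\eta_j\mid\eta_j)\le1$. Therefore
$$H(\zeta_{j+1}\mid\eta_j)\le2H(\zeta_j\mid\eta_j)+2. \tag{9}$$

The numbers $Q_j=2^{-j}H(\zeta_j\mid\eta_j)$ are finite and non-negative. By (8) and (9),
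$$\beta\,2^{-j-1}(h_{j+1}-h_j)\le Q_j-Q_{j+1}+Cj2^{-j}.$$
Summing gives $\sum_j2^{-j}(h_{j+1}-h_j)<\infty$. The increments are non-negative, so $\sum_j2^{-j}h_j<\infty$. By (3), $J(\rho)<\infty$. ∎

### B.3 Proof of Theorem 3

We use the following consequence of the Ledrappier–Young formula [13, Theorem C′ and Section 9]. Let $F$ be a $C^2$ diffeomorphism of a closed manifold. Let $\mu$ be an ergodic measure, with exponents $\chi_l$ listed with multiplicity. Let $\chi>0$, and suppose that some exponent exceeds $\chi$. Then there is a measurable partition $\eta$, subordinate to the unstable manifolds of the exponents above $\chi$, such that:

- $F^{-1}\eta$ refines $\eta$;
- points $z,z'$ of a typical atom satisfy $\limsup_nn^{-1}\log|F^{-n}z-F^{-n}z'|<-\chi$;
- the entropy satisfies
$$h_\mu(F)\le H(F^{-1}\eta\mid\eta)+\sum_{0<\chi_l\le\chi}\chi_l. \tag{10}$$

Suppose that Theorem 3 fails. After decreasing $\gamma$, we have $\mathcal E_2(\Lambda)\le\Lambda^{-\gamma}$ for large $\Lambda$, with $0<\gamma\le1$. Put $\beta=\gamma/3$. Let $h>0$ be the entropy of $\nu$ per unit time, and let $b$ be a Lipschitz constant of $f_L$ on a ball containing the attractor.

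**Choosing the speeds.** Apply Proposition 3, and decompose $\lambda$ into ergodic components for the time-one map. Since $\nu$ is mixing, a typical component has first marginal $\nu^{\otimes k}\times\delta_U$, with $U_3=0$. Small values of $U_1^2$ have positive probability. We can therefore choose a typical component with
$$0<s:=U_1^2<\frac{\beta h}{kb}.$$
Its second marginal $\mu$ is $F$-ergodic. Each coordinate $Y_i(z)$ of $x(z)$ is a factor map onto the time-$s^i$ Lorenz map with measure $\nu$. This factor has entropy $hs^i$.

Choose $G$ with $\mu(G)>1/2$ on which (7) holds beyond a fixed index. For $z,z'\in G$ and all large $n$,
$$|x(z)-x(z')|\le2n^2e^{-\gamma n}+e^n|z-z'|.$$
Taking $n$ nearest to $\frac12\log(1/|z-z'|)$ shows that $x(\cdot)$ is $\beta$-Hölder on $G$.

**Each speed forces an exponent.** Fix $i$ and put $\chi=bs^i/\beta$. We claim that
$$hs^i\le\sum_{0<\chi_l\le\chi}\chi_l. \tag{11}$$
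If no exponent exceeds $\chi$, this follows from Ruelle's inequality.

Otherwise, take $\eta$ as above. By Birkhoff's theorem, almost every backward orbit visits $G$ with frequency greater than $1/2$. For any two such points $z,z'$, both $F^{-n}z$ and $F^{-n}z'$ lie in $G$ for infinitely many $n$. If $z,z'$ are typical points of the same atom of $\eta$, then along these $n$,
$$|Y_i(z)-Y_i(z')|\le Ce^{bs^in}|F^{-n}z-F^{-n}z'|^\beta\longrightarrow0 .$$
So $Y_i$ is $\eta$-measurable, up to a null set.

Let $\mathcal B$ be the $F$-invariant $\sigma$-algebra generated by $Y_i$. Let $\zeta$ be a finite partition coarser than $F^{-1}\eta$. Then $F^n\zeta$ is coarser than $\eta$ for every $n\ge1$. Hence
$$H(\zeta\mid\eta)\le H\Big(\zeta\ \Big|\ \mathcal B\vee\bigvee_{n\ge1}F^n\zeta\Big)\le h_\mu(F\mid\mathcal B)=h_\mu(F)-hs^i,$$
where the equality is the Abramov–Rokhlin formula. Taking the supremum over $\zeta$ gives $H(F^{-1}\eta\mid\eta)\le h_\mu(F)-hs^i$. Since $h_\mu(F)$ is finite, (10) now gives (11).

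**Counting exponents.** By (11), each of the intervals
$$\big[\,hs^i/k,\ bs^i/\beta\,\big],\qquad i=1,\dots,k,$$
contains an exponent. They are disjoint by the choice of $s$, so all $k$ exponents are positive. Ruelle's inequality for $F^{-1}$ then gives $h_\mu(F)=0$, which contradicts $h_\mu(F)\ge hs>0$.

The statement about Hölder decoders follows from (2). ∎

## C Computation of the time averages

We verify the limits stated for (4) and (5). In (4), $(W_1,W_2)$ equidistributes on the torus. In (5), $U_3\to0$, and $(U_1,U_2)$ equidistributes on the circle because $\int_0^Te^{in\sqrt{1+t}}dt=O(\sqrt T)$ for each integer $n\ne0$.

Each Lorenz component has the form $Y(\tau(t))$, where $Y$ solves the Lorenz system and $\tau'$ equals $1$ or $U_1^{2i}$. Let $Y(0)$ have law $\nu$. Let $P$ be a polynomial with $\int P\,d\nu=0$, and let $w(t)$ be bounded, measurable and deterministic. After the change of variable $t\mapsto\tau(t)$, exponential decay of correlations shows that
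$$\frac1T\int_0^Tw(t)\,\mathbf 1_{\{\tau'(t)\ge\epsilon\}}\,P(Y(\tau(t)))\,dt$$
has second moment $O(\epsilon^{-2}T^{-1})$. It therefore tends to zero almost surely along $T=n^2$, and hence as $T\to\infty$, since the integrand is bounded. The density of the times with $\tau'(t)<\epsilon$ tends to zero with $\epsilon$, so the indicator can be removed.

Now choose the Lorenz initial points independently with law $\nu$, and consider a monomial in the coordinates of $X$. Write each Lorenz factor as its mean plus a polynomial of mean zero, and expand. Every term containing a factor of mean zero has time average zero almost surely, by the preceding paragraph applied conditionally on the other initial points. The remaining term converges to the integral of the monomial against the stated product measure. There are countably many monomials, and their span is dense in the continuous functions on a compact set. The empirical measures therefore converge almost surely. ∎
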